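# The Complexity of Nearly Settled Ranks in Partial Voting Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters provide only partial orders, the rank of a candidate in the outcome depends on how the orders are completed. Under every positional scoring rule, it is known to be coNP-complete to decide whether this rank is necessarily at most $k$, and also whether it is necessarily at least $k$. We ask whether the rank is necessarily *equal* to $k$ and, more generally, how hard it is to find the possible ranks when they are few. For every rule whose scores are polynomial in the number $m$ of candidates, we compute the set of possible ranks of a candidate in time $(nm)^{O(\rho)}$, where $n$ is the number of voters and $\rho$ is the size of that set. In particular, for these rules one can decide in polynomial time whether a rank is settled. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis, and the assumption on the scores cannot be dropped unless P = NP. Under the same assumption, we list the necessary top-$k$ winners, and the possible top-$k$ winners, in polynomial time whenever the size of the list is within an additive constant of $k$.

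## 1 Introduction

Elections are often analyzed before all preferences are known. In the framework of Konczak and Lang [2005], each voter provides a partial order, and one asks what holds in some or in all of the completions into linear orders. For positional scoring rules, the candidates who win in all completions can be found in polynomial time. Finding those who win in some completion is NP-hard for every pure rule except plurality and veto [Betzler and Dorn, 2010; Xia and Conitzer, 2011; Baumeister and Rothe, 2012].

Imber and Kimelfeld [2020] extended this study from the first place to the top $k$ places, and later to the best and worst possible ranks of a candidate [Imber and Kimelfeld, 2021]. Both extremes turned out to be NP-hard to compute for every positional scoring rule. Their algorithms for individual candidates require $k$ to be within a constant of one end of the ranking.

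These results concern one-sided guarantees. A candidate may also want to know whether its place is *settled*, that is, the same in all completions, or whether only two or three places remain possible. Being necessarily ranked $k$th is the conjunction of two coNP-complete conditions. Moreover, a rank can be settled even though no comparison with a rival is. Consider plurality with the candidates $a_1,b_1,\dots,a_h,b_h,c$ and $h$ voters, where the $i$th voter may put either $a_i$ or $b_i$ first, and $c$ wins all ties. Every rival can finish above $c$ or below $c$, and there are $2^h$ possibilities for the set of candidates above $c$. Yet $c$ is always ranked $(h+1)$st. Is it hard to recognize such situations?

We show that it is not, for every rule with polynomially bounded scores. This class includes plurality, veto, $t$-approval and Borda. If a candidate has $\rho$ possible ranks, then we find all of them in time $(nm)^{O(\rho)}$, for arbitrary partial orders and wherever in the ranking they lie. Consequently, the exponent $k$ in the known algorithm for necessary top-$k$ winners can be replaced by the number of ranks up to $k$ that the candidate can actually get. We obtain similar output-sensitive algorithms for listing the necessary top-$k$ winners, the possible top-$k$ winners, and the classic possible winners. We also show that the exponent $O(\rho)$ is optimal for every rule under the Exponential Time Hypothesis (ETH), and that for some rule with exponential scores it is coNP-complete to decide whether a rank is settled.

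Our algorithms rest on an identity test. The rank of $c$ always lies in a set $R$ exactly when $\prod_{i\in R}(\mathrm{rank}(c)-i)$ is zero in every completion. This product is a sum of terms that each involve the scores of at most $|R|+1$ candidates. The terms may cancel, so they cannot be checked separately. Instead, we construct a small set of completions on which no such sum can vanish unless it vanishes on all completions. The main step is the case of one voter, where we give a hitting set for low-degree polynomials on the linear extensions of a partial order.

Earlier parameterizations of winner determination include the number of candidates, of voters and of undetermined pairs [Betzler *et al.*, 2009; Dey and Misra, 2016]. We are not aware of one by the number of possible outcomes. For linear objectives, the instances of assignment and traveling-salesman problems with one or a few distinct objective values have been studied [Kabadi and Punnen, 2006; Ćustić and Klinz, 2014]. Closest to our single-voter result, Amarilli *et al.* [2019] decide in polynomial time whether an accumulation of position-dependent values, in a finite group for instance, is the same for all linear extensions. This corresponds to degree one in Lemma 3. We use scheduling as Imber and Kimelfeld [2020] do, and we combine the voters by propagating a linear basis, as in the equivalence test for probabilistic automata [Tzeng, 1992] and the identity test of Raz and Shpilka [2005].

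## 2 Preliminaries

We follow the terminology of Imber and Kimelfeld [2020], and write $[m]$ for $\{1,\dots,m\}$.

**Voting Profiles and Positional Scoring Rules.** Let $C$ be a set of $m\ge2$ candidates. We identify a linear order on $C$ with the bijection $T:C\to[m]$ that gives the position of each candidate, where 1 is the top. A *voting profile* is a sequence $\mathbf T=(T_1,\dots,T_n)$ of linear orders.

A *positional scoring rule* $r$ specifies, for each $m$, nonnegative integers $r(m,1)\ge\dots\ge r(m,m)$ with $r(m,1)>r(m,m)$, computable in time polynomial in $m$. It has *polynomial scores* if $r(m,1)$ is bounded by a polynomial in $m$. The score of a candidate $a$ is $s(\mathbf T,a)=\sum_{i} r(m,T_i(a))$, and $s(\mathbf T)\in\mathbb Z^C$ is the vector of all scores. The *winners* are the candidates of maximal score. The rule is always fixed, and hidden constants may depend on it.

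**Partial Profiles.** A *partial profile* $\mathbf P=(P_1,\dots,P_n)$ is a sequence of partial orders on $C$. A *completion* of $\mathbf P$ is a voting profile in which each $T_i$ is a linear extension of $P_i$. A *possible winner* is a candidate that is a winner in some completion.

**Ranks and Top-k Winners.** The input also includes a *tie breaker*, which is a linear order on $C$. We say that $a$ *defeats* $b$ if $a$ has the higher score, or if the scores are equal and $a$ comes first in the tie breaker. Then $\mathrm{rank}(\mathbf T,c)$ is one plus the number of candidates that defeat $c$. The set of *possible ranks* of $c$ is
$$\mathrm{ranks}(\mathbf P,c)=\{\mathrm{rank}(\mathbf T,c):\mathbf T\text{ is a completion of }\mathbf P\}.$$
We denote its size by $\rho$, and say that the rank of $c$ is *settled* if $\rho=1$.

The candidate $c$ is a *necessary top-$k$ winner* if all of its possible ranks are at most $k$, and a *possible top-$k$ winner* if at least one is. The corresponding decision problems, with $k$ in the input, are $\mathsf{NTW}$ and $\mathsf{PTW}$.

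**Theorem 1** [Imber and Kimelfeld, 2020; 2021]. *For every positional scoring rule, $\mathsf{NTW}$ is coNP-complete and $\mathsf{PTW}$ is NP-complete. If the rule has polynomial scores, then $\mathsf{NTW}$ is in polynomial time for fixed $k$, and $\mathsf{PTW}$ is in polynomial time for fixed $m-k$.*

## 3 Hardness of Rank Determination

We begin with the limits on what an algorithm can achieve. Both reductions use circular voting blocks [Baumeister *et al.*, 2011], in the following form.

Let $\ell<m$ and $g=r(m,\ell)-r(m,\ell+1)$. Given two candidates $a$ and $b$, take a linear order $T$ with $T(a)=\ell$ and $T(b)=\ell+1$, together with its $m-1$ other cyclic shifts. These $m$ votes give all candidates the same score. We modify the block in one of two ways.

- In a *forced transfer* of $g$ from $a$ to $b$, we swap $a$ and $b$ in $T$. Then $a$ loses $g$ points and $b$ gains $g$ points.
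- In an *optional transfer*, we make $a$ and $b$ incomparable in $T$. The block then has two completions, one that makes the transfer and one that does not.

### 3.1 An Unbounded Number of Ranks

**Theorem 2.** *The following hold for every positional scoring rule.*

1. *Deciding whether $\rho\le t$ is coNP-complete when $t$ is part of the input.*
2. *Under ETH, there is no computable $f$ such that this problem can be solved in time $f(t)(nm)^{o(t)}$. Nor can $\mathsf{NTW}$ or $\mathsf{PTW}$ be solved within such a bound on inputs that are promised to satisfy $\rho\le t$.*

We adapt the reduction from independent set of Imber and Kimelfeld [2021] so that it controls the whole set of possible ranks. Let $\alpha(G)$ be the maximal size of an independent set of a graph $G$.

**Lemma 1.** *Given a graph $G=(U,E)$, we can construct in polynomial time an instance with $m=|U|+2$ candidates where the possible ranks of $c$ are $2,\dots,\alpha(G)+2$. We can also construct one where they are $m-1-\alpha(G),\dots,m-1$.*

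*Proof.* The candidates are $U\cup\{c,d\}$, and the tie breaker puts $d$ first and $c$ last. Choose $\ell$ with $g=r(m,\ell)-r(m,\ell+1)>0$. The profile consists of the following transfers of $g$.

- For each edge $\{u,w\}$, there is a forced transfer from $d$ to $u$ and an optional transfer from $u$ to $w$. In effect, the edge hands one token to an endpoint of its choice.
- For each vertex $u$, there is an optional transfer from $d$ to $u$, which is a private token. There are also $\deg(u)+1$ forced transfers from $u$ to $d$.

The candidate $c$ takes part in no transfer. Relative to $c$, the score of $d$ is at least $g(-|E|-|U|+2|E|+|U|)\ge0$, so $d$ always defeats $c$. A vertex $u$ that holds $j$ tokens has the relative score $g(j-\deg(u)-1)$. Hence $u$ defeats $c$ exactly when it holds its private token and the tokens of all its edges.

The vertices that defeat $c$ therefore form an independent set. Conversely, every independent set $X$ arises in this way: let each edge choose its endpoint in $X$ if it has one, and give private tokens only to the vertices of $X$. The rank of $c$ is then $|X|+2$.

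For the second instance, reverse the direction of every transfer and reverse the tie breaker. This negates all relative scores, so it replaces each rank $i$ with $m+1-i$. ∎

*Proof of Theorem 2.* Membership in coNP holds since $\rho>t$ is witnessed by $t+1$ completions. Given $G=(U,E)$ and $1\le h\le|U|$, deciding whether $\alpha(G)\ge h$ is NP-hard, and under ETH it cannot be done in time $f(h)|U|^{o(h)}$ for any computable $f$ [Chen *et al.*, 2006].

Let $G'$ be the graph on $U\times[h]$ in which distinct vertices $(u,i)$ and $(w,j)$ are adjacent if $i=j$, $u=w$ or $\{u,w\}\in E$. Then $\alpha(G')=\min(h,\alpha(G))$. Apply Lemma 1 to $G'$. Both instances have size polynomial in $|U|$ and satisfy $\rho=\alpha(G')+1\le h+1$. Each of the following is equivalent to $\alpha(G)\ge h$:

- $\rho>h$;
- in the first instance, $c$ is not a necessary top-$(h+1)$ winner;
- in the second instance, $c$ is a possible top-$(m-h-1)$ winner.

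All parts of the theorem follow. ∎

### 3.2 Beyond Polynomial Scores

With large scores, even the case of a single rank can be hard.

**Theorem 3.** *There is a positional scoring rule for which deciding whether a rank is settled is coNP-complete.*

*Proof.* Given $m$, let $N$ be the largest integer with $\binom N3\le m-2$, and list the 3-element subsets of $[N]$ lexicographically as $e_1,\dots,e_M$. Define the rule by $r(m,m)=0$ and
$$r(m,\ell)-r(m,\ell+1)=\begin{cases}\sum_{i\in e_\ell}m^i&\text{if }\ell\le M,\\ 1&\text{if }M<\ell<m.\end{cases}$$
These scores are computable in time polynomial in $m$. Write $g(e)=\sum_{i\in e}m^i$.

Membership in coNP is clear. For hardness, we reduce from exact cover by 3-sets. Let $E$ be a set of triples over $[N]$, where $N\ge3$ is divisible by 3. Take $m=\binom N3+2$ candidates, and let the tie breaker begin with $a,b,c$. For each $e\in E$, add an optional transfer of $g(e)$ from $b$ to $a$. For each $e$ among $\{1,2,3\},\{4,5,6\},\dots,\{N-2,N-1,N\}$, add a forced transfer of $g(e)$ from $a$ to $b$.

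A completion selects the set $Y\subseteq E$ of optional transfers that are made. Let $\Delta=\sum_{e\in Y}g(e)-\sum_{i=1}^Nm^i$. Relative to $c$, the score of $a$ is $\Delta$, that of $b$ is $-\Delta$, and all other scores are 0. So $c$ has rank 3 if $\Delta=0$ and rank 2 otherwise. Each element lies in fewer than $m$ triples, so comparing digits in base $m$ shows that $\Delta=0$ exactly when $Y$ is an exact cover. Since $Y=\emptyset$ gives rank 2, the rank of $c$ is settled if and only if there is no exact cover. ∎

## 4 The Case of Few Possible Ranks

We now show that a small number of possible ranks and polynomial scores together suffice for tractability.

### 4.1 Tractability of the Possible Ranks

The following is our main result.

**Theorem 4.** *Let $r$ have polynomial scores. Given a partial profile $\mathbf P$, a tie breaker, a candidate $c$ and a number $t\ge1$, we can find in time $(nm)^{O(t)}$ a set of completions in which $c$ gets at least $\min(t,\rho)$ distinct ranks.*

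If the algorithm reports fewer than $t$ ranks, then it has found all of them. Running it for $t=2,3,\dots$ until this happens gives the following, with no prior knowledge of $\rho$.

**Corollary 1.** *If $r$ has polynomial scores, then $\mathrm{ranks}(\mathbf P,c)$ can be computed in time $(nm)^{O(\rho)}$, and whether $\rho\le t$ can be decided in time $(nm)^{O(t)}$. In particular, given $k$, we can decide in polynomial time whether $c$ is ranked $k$th in every completion.*

To solve $\mathsf{NTW}$ or $\mathsf{PTW}$, we can stop earlier. Let $\rho_{\le k}$ be the number of possible ranks of $c$ that are at most $k$, and let $\rho_{>k}=\rho-\rho_{\le k}$.

**Corollary 2.** *If $r$ has polynomial scores, then $\mathsf{NTW}$ can be solved in time $(nm)^{O(1+\rho_{\le k})}$, and $\mathsf{PTW}$ in time $(nm)^{O(1+\rho_{>k})}$.*

*Proof.* For $\mathsf{NTW}$, increase $t$ until the algorithm reports either a rank greater than $k$ or fewer than $t$ ranks. One of the two happens by $t=\rho_{\le k}+1$. The case of $\mathsf{PTW}$ is symmetric. ∎

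Since $\rho_{\le k}\le k$ and $\rho_{>k}\le m-k$, Corollary 2 includes both tractable cases of Theorem 1.

In the remainder of this subsection we prove Theorem 4. A function $F:\mathbb Z^C\to\mathbb Q$ is *$q$-local* if it is a finite sum of functions that each depend on at most $q$ coordinates. We say that $F$ *vanishes* on a profile $\mathbf T$ if $F(s(\mathbf T))=0$.

**Definition 1.** A set $K$ of completions of $\mathbf P$ is a *$q$-test set* if every $q$-local function that vanishes on $K$ vanishes on all completions of $\mathbf P$.

**Theorem 5.** *If $r$ has polynomial scores, then given $\mathbf P$ and $q\ge1$, we can construct a $q$-test set in time $(nm)^{O(q)}$.*

Theorem 4 follows directly from this construction.

*Proof of Theorem 4.* Construct a $t$-test set $K$, and let $R$ be the set of ranks that $c$ gets in $K$. If $|R|\ge t$, we are done, so suppose that $|R|<t$. For a score vector $z$, let $\delta_a(z)$ be 1 if $a$ defeats $c$ under $z$, and 0 otherwise. Define
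$$F(z)=\prod_{i\in R}\Bigl(1-i+\sum_{a\ne c}\delta_a(z)\Bigr).$$
Then $F$ vanishes on $\mathbf T$ exactly when $\mathrm{rank}(\mathbf T,c)\in R$. Since $\delta_a$ depends only on $z_a$ and $z_c$, every term in the expansion of $F$ depends on $z_c$ and at most $|R|$ other coordinates. So $F$ is $t$-local. It vanishes on $K$, and hence on all completions. Therefore $R=\mathrm{ranks}(\mathbf P,c)$. ∎

#### Proof of Theorem 5

We first treat a single voter. For the induction to work, we need to allow constraints on the positions as well.

A *scheduling instance* $I$ consists of a partial order $P$ on $C$ and, for each $a\in C$, a possibly empty interval $J_a\subseteq[m]$ called its *window*. If $P$ prefers $a$ to $b$, then $a$ is a *predecessor* of $b$ and $b$ is a *successor* of $a$. A *schedule* is a linear extension $T$ of $P$ with $T(a)\in J_a$ for all $a$. We denote the set of schedules by $L(I)$.

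This is single-machine scheduling of unit-time tasks with release times, deadlines and precedence constraints. One can therefore find a schedule, or determine that none exists, in polynomial time [Garey *et al.*, 1981].

Let $T^{xy}$ be the order obtained from $T$ by *exchanging* the positions of $x$ and $y$, which need not be adjacent. The next lemma is a variant of the usual exchange argument for deadline scheduling.

**Lemma 2.** *Every two schedules of $I$ are connected by a sequence of exchanges in which all intermediate orders are schedules of $I$.*

*Proof.* Let $T\ne T'$ be schedules, and let $i$ be the first position where they differ. Let $y$ be the candidate at position $i$ in $T$, and $x$ the one at position $i$ in $T'$. Both $T(x)$ and $T'(y)$ exceed $i$, and by symmetry we may assume that $T(x)\le T'(y)$. We transform $T$ into a schedule that agrees with $T'$ on the first $i$ positions. The lemma then follows by induction.

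Let $j=T(x)$. Among $y$ and its successors, let $z$ be the last one that appears before position $j$ in $T$. It exists because $T(y)=i<j$. We have
$$i\le T(z)<j\le T'(y)\le T'(z).$$
We claim that $T^{xz}$ is a schedule.

- The window of $z$ contains $T(z)$ and $T'(z)$, so it contains $j$. The window of $x$ contains $i$ and $j$, so it contains $T(z)$.
- The predecessors of $x$ appear before position $i$ in $T'$, and hence also in $T$. So $x$ may move up to position $T(z)$. In particular, $x$ is not a successor of $z$.
- Every successor of $z$ is a successor of $y$. By the choice of $z$, none appears before position $j$ in $T$, and position $j$ holds $x$. So $z$ may move down to position $j$.

This proves the claim. If $z=y$, then $T^{xz}$ agrees with $T'$ on the first $i$ positions. Otherwise, the exchange leaves these positions unchanged and decreases the position of $x$. The assumption $T(x)\le T'(y)$ then still holds, and we repeat. ∎

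A function $F:L(I)\to\mathbb Q$ has *degree at most $q$* if it is a sum of functions that each depend only on the positions of at most $q$ candidates. Equivalently, it is a polynomial of degree at most $q$ in the indicators of the events $T(a)=i$.

**Lemma 3.** *Given a scheduling instance $I$ and $q\ge0$, we can construct in time $m^{O(q+1)}$ a set $H_q(I)\subseteq L(I)$ of at most $m^{4q}$ schedules, such that every function of degree at most $q$ that is zero on $H_q(I)$ is zero on $L(I)$.*

*Proof.* We use induction on $q$, for all instances at once. If $L(I)$ is empty, return the empty set. Otherwise, find a schedule $T_0$. For $q=0$ the functions are constant, and we return $\{T_0\}$.

Let $q\ge1$. A *move* is a tuple $e=(x,y,i,j)$ where $x$ and $y$ are distinct incomparable candidates, and $i<j$ are positions in $J_x\cap J_y$. Define the instance $I_e$ by shrinking the windows of $I$ as follows.

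- The window of $x$ becomes $\{i\}$, and that of $y$ becomes $\{j\}$.
- The window of every predecessor of $x$ or of $y$ is intersected with $\{1,\dots,i-1\}$.
- The window of every successor of $x$ or of $y$ is intersected with $\{j+1,\dots,m\}$.

These are exactly the conditions under which $x$ and $y$ can occupy positions $i$ and $j$ in both orders. That is,
$$L(I_e)=\{T\in L(I):T(x)=i,\ T(y)=j,\ T^{xy}\in L(I)\}.\tag{1}$$
We return
$$H_q(I)=\{T_0\}\ \cup\bigcup_{e=(x,y,i,j)}\{T,\,T^{xy}:T\in H_{q-1}(I_e)\}.$$
There are at most $m^2(m-1)^2/2$ moves, so $|H_q(I)|\le1+m^2(m-1)^2m^{4(q-1)}\le m^{4q}$. The recursion has depth $q$ and branches fewer than $m^4$ ways, which gives the time bound.

Suppose that $F$ has degree at most $q$ and is zero on $H_q(I)$. For a move $e=(x,y,i,j)$, define a function on $L(I_e)$ by
$$F_e(T)=F(T)-F(T^{xy}).$$
Consider a term of $F$ that depends on the positions of a set $S$ of at most $q$ candidates. If $S$ contains neither $x$ nor $y$, then the term cancels in $F_e$. Otherwise, its contribution depends only on the positions of $S\setminus\{x,y\}$, because the positions of $x$ and $y$ are fixed throughout $L(I_e)$. Hence $F_e$ has degree at most $q-1$. By the definition of $H_q(I)$, it is zero on $H_{q-1}(I_e)$. By induction, it is zero on $L(I_e)$.

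Now take any two schedules of $I$ that differ by one exchange. The two exchanged candidates are incomparable, and both of their positions lie in both windows. So they define a move $e$, and by (1) one of the two schedules is in $L(I_e)$. Thus $F$ has the same value on both. By Lemma 2, $F$ is constant on $L(I)$, and this constant is $F(T_0)=0$. ∎

It remains to combine the voters. Taking all combinations of their schedules would give exponentially many completions, so we prune after each voter.

**Lemma 4.** *Let $B=n\cdot r(m,1)$ and $D=(1+m(B+1))^q$. Given a set $X$ of voting profiles with at most $n$ voters each, we can find in time polynomial in $|X|$ and $D$ a subset $X'\subseteq X$ of size at most $D$, such that every $q$-local function that vanishes on $X'$ vanishes on $X$.*

*Proof.* Consider the pairs $(S,z)$ where $S\subseteq C$, $|S|\le q$ and $z\in\{0,\dots,B\}^S$. There are at most $D$ such pairs. For $\mathbf T\in X$, let $\varphi(\mathbf T)$ be the 0/1 vector indexed by these pairs that has 1 at $(S,z)$ exactly when the restriction of $s(\mathbf T)$ to $S$ is $z$.

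All scores lie in $\{0,\dots,B\}$. So for every $q$-local $F$ there is a linear function $\lambda$ with $F(s(\mathbf T))=\lambda(\varphi(\mathbf T))$ for all $\mathbf T\in X$. Using Gaussian elimination over $\mathbb Q$, choose $X'$ so that its vectors form a basis of the span of $\varphi(X)$. A linear function that is zero on this basis is zero on $\varphi(X)$. ∎

We can now construct the test set. Let $I_j$ be the scheduling instance with the partial order $P_j$ and all windows equal to $[m]$, and let $H_j=H_q(I_j)$. Let $K_0$ consist of the profile with no voters. For $j=1,\dots,n$, let $K_j$ be the result of applying Lemma 4 to $K_{j-1}\times H_j$. This product has at most $Dm^{4q}$ elements. Since $r$ has polynomial scores, $D=(nm)^{O(q)}$, and the whole construction takes time $(nm)^{O(q)}$.

We show by induction that $K_j$ is a $q$-test set for $(P_1,\dots,P_j)$. This is trivial for $j=0$. Let $j\ge1$, and let $F$ be a $q$-local function that vanishes on $K_j$. By Lemma 4, it vanishes on $K_{j-1}\times H_j$.

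First, fix $T\in H_j$, and let $s(T)$ be the score vector of this single vote. The function $z\mapsto F(z+s(T))$ is $q$-local and vanishes on $K_{j-1}$. By the induction hypothesis,
$$F(s(\mathbf U)+s(T))=0\tag{2}$$
for every completion $\mathbf U$ of $(P_1,\dots,P_{j-1})$ and every $T\in H_j$.

Second, fix such a completion $\mathbf U$, and view the left side of (2) as a function of $T\in L(I_j)$. The coordinate $a$ of $s(T)$ is $r(m,T(a))$, which depends only on the position of $a$. So this function has degree at most $q$. It is zero on $H_j$, and by Lemma 3 it is zero on every linear extension of $P_j$.

Hence $F$ vanishes on all completions of $(P_1,\dots,P_j)$. The set $K_n$ is the required $q$-test set, which completes the proof of Theorem 5. ∎

### 4.2 Top-k Sets

Imber and Kimelfeld [2020] showed that one can decide in polynomial time whether a given set of $k$ candidates is the set of top-$k$ winners in every completion. In that case, the necessary top-$k$ winners and the possible top-$k$ winners both number exactly $k$. For polynomial scores, test sets extend this tractability to any constant deviation from $k$.

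**Theorem 6.** *Let $r$ have polynomial scores, and let $k\in[m]$ be part of the input. Without prior knowledge of their number, we can list:*

1. *the necessary top-$k$ winners in time $(nm)^{O(\mu+1)}$, if there are $k-\mu$ of them;*
2. *the possible top-$k$ winners in time $(nm)^{O(\nu+1)}$, if there are $k+\nu$ of them;*
3. *the possible winners in time $(nm)^{O(\omega)}$, if there are $\omega$ of them.*

*Proof.* Let $W(\mathbf T)$ be the set of the $k$ candidates of rank at most $k$ in $\mathbf T$. In each case we construct a $q$-test set $K$ for $q=2,3,\dots$, until a stopping condition holds. Note that $K$ is nonempty, since the constant 1 is $q$-local.

(1) Let $S=\bigcap_{\mathbf T\in K}W(\mathbf T)$ and $p=k-|S|$. Stop when $p+2\le q$. As $S$ contains all necessary top-$k$ winners, we have $p\le\mu$, and we stop by $q=\mu+2$.

For any completion $\mathbf T$, we claim that $S\not\subseteq W(\mathbf T)$ if and only if some $x\in S$ is defeated by $p+1$ candidates outside $S$. Indeed, if $x\in S\setminus W(\mathbf T)$, then $W(\mathbf T)$ contains at least $p+1$ candidates outside $S$, and they all defeat $x$. If $S\subseteq W(\mathbf T)$, then only the $p$ members of $W(\mathbf T)\setminus S$ can defeat a member of $S$ from outside $S$.

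The number of such choices of $x$ and $p+1$ candidates is a $(p+2)$-local function. It vanishes on $K$, and hence on all completions. So $S$ is the set of necessary top-$k$ winners.

(2) Let $S=\bigcup_{\mathbf T\in K}W(\mathbf T)$ and $p=|S|-k\le\nu$. Stop when $p+2\le q$.

Here $W(\mathbf T)\not\subseteq S$ if and only if some $x\notin S$ defeats $p+1$ members of $S$. Indeed, a candidate in $W(\mathbf T)\setminus S$ defeats all of $S\setminus W(\mathbf T)$, which then has at least $p+1$ members. If $W(\mathbf T)\subseteq S$, then a candidate outside $S$ can defeat only the $p$ members of $S\setminus W(\mathbf T)$ within $S$.

The number of such choices is again $(p+2)$-local and vanishes on $K$. So $S$ is the set of possible top-$k$ winners.

(3) Let $S$ be the set of candidates that are winners in some member of $K$, and stop when $|S|+1\le q$. This happens by $q=\omega+1$. For $x\notin S$, the indicator of the event that $x$ scores at least as much as every member of $S$ is $(|S|+1)$-local. It vanishes on $K$, and hence on all completions. So $x$ is not a possible winner. ∎

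Under ETH, the exponents in the first two items are optimal up to a constant factor for every such rule. In the proof of Theorem 2, the instances of $\mathsf{NTW}$ have $\mu\le k=h+1$, and the instances of $\mathsf{PTW}$ have $\nu\le m-k=h+1$.

## 5 Concluding Remarks

For every positional scoring rule with polynomial scores, the possible ranks of a candidate can be computed in time $(nm)^{O(\rho)}$, and this is optimal under ETH up to a constant factor in the exponent. For these rules, then, the hardness of the necessary and possible top-$k$ winners requires a candidate with many possible ranks. It cannot come from the number of undecided rivals alone.

Several questions remain. Theorem 3 uses a rule designed for the reduction, and we do not know whether settled ranks can be recognized efficiently under the rule $r(m,j)=2^{m-j}$. The same question can be asked for rules such as Maximin, where a score depends on comparisons with all other candidates. We also leave open for which rules the possible winners can be listed in time $f(\omega)\cdot\mathrm{poly}(n,m)$. Finally, our exponents are not optimized, and it would be useful to have a practical algorithm for one or two possible ranks.
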